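# Drift as Memory: Finite Automata for the Dynamic Multi-Armed Bandits Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic multi-armed bandit problem of Slivkins and Upfal, the expected rewards of $k$ arms follow independent random walks with step $1/n$. When rewards are observed exactly and $k$ is fixed, the optimal regret per step is $\tilde\Theta(n^{-2})$. We ask how much the player has to remember in order to achieve this.

Although a single reward takes $\log n$ bits to write down, a constant number of bits is almost enough. Above a constant threshold on $N$, the best automaton with $N$ states has regret $n^{-2+\Theta(1/N)}$, up to poly-log factors. For two arms, regret $O(n^{-2+\epsilon})$ takes exactly $4/\epsilon+O(1)$ states. The automaton uses the fluctuations of the arms as its working memory.

Both the drift and the exact observations are essential. If the arms are frozen, a constant number of states yields only inverse poly-log regret over the same horizon. If the arms drift but pay 0-1 rewards, the optimal regret for two arms is $\tilde\Theta(N^{-2})$ for all $N\le\sqrt n$.

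## 1 Introduction

Slivkins and Upfal [12, 13] introduced a bandit problem in which the expected reward of every arm performs a random walk, and the player competes with whichever arm is currently best. For a fixed number of arms and step size $1/n$, they achieve average regret $\tilde O(1/n)$ with noisy rewards. In the *deterministic* case, where an arm pays exactly its expected reward, they achieve $\tilde O(n^{-2})$ and prove a lower bound of $\Omega(n^{-2})$.

They remark [12, Section 1.3] that their algorithms have finite state spaces, so the player and the bandit together form a finite Markov chain. These algorithms store rewards and counters, and the number of their states is polynomial in $n$. How many states are really needed?

A player with $N$ states carries only $\log N$ bits from one arm to the next. One might therefore expect it to confuse arms that differ by less than $1/N$, and to suffer regret of order $N^{-2}$. We show that this guess is right for 0-1 rewards and far from right in the deterministic case. There, a number of states that does not depend on $n$ gives regret $O(n^{-1.99})$. The player cannot influence the walks, but it can wait until their low-order digits spell something useful, and those digits then stay readable for a while.

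Bandit automata with time-invariant finite memory were studied by Cover and Hellman [4]; see [3] for a survey of finite-memory inference. That literature mostly concerns i.i.d. observations. So does the constant-space algorithm of [7], whose space is measured in words of logarithmic length. Bounded-memory agents in changing environments appear in [5, 9, 11], and [8] studies features of the environment that substitute for an agent's memory. We are not aware of an earlier memory-regret trade-off for random-walk arms.

### 1.1 Basic Definitions

We use the homogeneous model of [12] on the unit interval.

**Definition 1.1.** Each arm $i\in[k]$ has a *position* $X_i(t)\in\{0,\dots,n\}$. The positions are independent and start from the uniform distribution. In every step each moves by $\pm1$ with equal probability, and stays in place if the move would leave the range. In the *deterministic* case arm $i$ pays $X_i(t)/n$. In the *0-1* case it pays an independent Bernoulli reward with that mean.

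**Definition 1.2.** An *$N$-state automaton* has $N$ states, each labeled by an arm, and one of them initial. At time $t$ it plays the label $I_t$ of its state $s_t$. It then draws $s_{t+1}$ from a distribution that depends only on $s_t$ and the reward. The transition rule may depend on $n$ and $k$, but not on $t$.

**Definition 1.3.** The *loss* at time $t$ is $\max_iX_i(t)-X_{I_t}(t)$, and the *regret* is the loss divided by $n$. For an automaton $\mathcal A$, let $\overline R_{\mathcal A}(T)$ be the average regret of the first $T$ steps, and let $R_{\mathcal A}=\lim_{T\to\infty}E[\overline R_{\mathcal A}(T)]$. Let $R_k(N,n)$ be the infimum of $R_{\mathcal A}$ over all $N$-state automata in the deterministic case.

In expectation this is the strong regret of [12]. The positions and the state form a finite Markov chain, so their time-averaged law converges to a stationary law. Starting the chain from that law gives the *stationary run*, in which every step has expected loss $nR_{\mathcal A}$.

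Throughout, $k\ge2$ is fixed, $n$ is large, and $L=\lceil\ln n\rceil$. Hidden constants depend only on $k$, and $\tilde O$ also hides a fixed power of $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. All such bounds are uniform, so we may intersect polynomially many of these events.

### 1.2 Main Results and Techniques

Our main result (Theorems 2.1 and 4.1) is that there is a constant $C=C(k)$ such that for all $N>C$,
$$\Omega\!\left(\tfrac1N\,n^{-2+\frac{2k}{N+k}}\right)\le R_k(N,n)\le\tilde O\!\left(n^{-2+\frac CN}\right).$$
For two arms, the exponents agree up to an additive constant in the number of states:
$$\Omega\!\left(\tfrac1N\,n^{-2+\frac4{N+2}}\right)\le R_2(N,n)\le\tilde O\!\left(n^{-2+\frac4{N-C}}\right).$$
Thus for $\epsilon\in(0,1)$, regret $O(n^{-2+\epsilon})$ takes $\Theta(1/\epsilon)$ states, and $4/\epsilon+O(1)$ states when $k=2$. The full $\tilde O(n^{-2})$ guarantee of [12] takes $\Theta(\log n/\log\log n)$ states.

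The main tool is a *comparator* with an absolute constant number of states. In poly-log time it estimates the signed gap between two positions, up to a constant factor and a poly-log additive error. Consequently almost all of the player's memory goes into remembering when to look next. As in [12], an arm that trails by $d$ should be checked after about $d^2$ steps. The lower bound shows that one state can serve only one such time scale.

In Section 5 we remove the drift and the exact observations in turn, for two arms. With frozen arms and horizon $T$, an automaton with a fixed number $N$ of states has regret $(\log T)^{-O(N^2)}$ at best, once $n$ is large. So for a small automaton, a changing environment is much easier than a static one. With 0-1 rewards, matching the $\tilde O(1/n)$ guarantee of [12] takes $\tilde\Theta(\sqrt n)$ states.

### 1.3 Extensions and Further Work

**Other reward distributions:** The upper bound for 0-1 rewards applies to all reward distributions on $[0,1]$, because the automaton can round each reward at random.

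**Further work:** Our results are asymptotic. The poly-log factor in Theorem 2.1 is very large, and we have not tried to reduce it. For $k\ge3$ we do not determine the constant in the exponent $\Theta(1/N)$. The comparator relies on the steps being $\pm1$, and we leave heterogeneous arms and Gaussian increments open.

## 2 Deterministic Case: the Upper Bound

**Theorem 2.1.** *For every integer $m\in[1,L]$ there is an automaton $\mathcal A$ with $O(m)$ states, and with $2m+O(1)$ states if $k=2$, such that*
$$E[\overline R_{\mathcal A}(T)]\le\tilde O(n^{-2+2/m})\quad\text{for all }T\ge n^4.$$

Larger $m$ is unnecessary, since $n^{2/L}=O(1)$. The theorem rests on the following lemma, which we prove in Section 3.

**Lemma 2.2 (comparator).** *There are a number $P=\Theta(L^{27})$ and a deterministic subroutine with an absolute constant number of states that behaves as follows. It plays two given arms, with positions $X$ and $Y$, and halts with an estimate $\hat D$ that is a function of its last state and last observation. Moreover:*

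*(a) At any moment of a run, conditionally on the past, w.o.p. the run ends within $P$ more steps.*

*(b) Conditionally on the past at the start of a run, w.o.p. every time $t$ of the run satisfies*
$$|X(t)-Y(t)-\hat D|\le\tfrac12|\hat D|+P.\tag{1}$$

The estimate is too long to store. However, the last transition of the subroutine can lead to a state that depends on $\hat D$ in any way we choose.

We also use some standard facts about the walks, proved in Appendix A.

**Claim 2.3.** *Let $X$ be a position started from any fixed value.*

*(a) $\Pr[|X(t)-X(0)|>z\sqrt t]\le2e^{-z^2/2}$ and $\Pr[\max_{s\le t}|X(s)-X(0)|>z\sqrt t]\le z^{-2}$.*

*(b) Let $J\subseteq\{0,\dots,n\}$ be an interval of at least two points, all within distance $w$ of $X(0)$. If $w^2\le t\le2w^2$, then $\Pr[X(t)\in J]=\Omega(|J|/w)$.*

The automaton remembers gaps only roughly.

**Definition 2.4 (brackets).** Let $\lambda=n^{1/m}$ and $g_a=n\lambda^{-a}$ for $0\le a\le m$. The *level* of a real number $z$ is the least $a\in[m]$ with $g_a\le z$, or $m$ if there is none.

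A *grid* is an increasing integer sequence from $0$ to $m$. In the *coarse* grid, the successor of $\alpha$ is $\min(m,\lfloor3\alpha/2\rfloor+1)$. In the *$h$-fine* grid it is $\min(m,\alpha+1+\lfloor h/2\rfloor)$. The *bracket* of $z$ in a grid is the pair $(\alpha,\beta)$ of consecutive terms with $\alpha<\text{level}(z)\le\beta$.

If $z$ has bracket $(\alpha,\beta)$, then $z\ge g_\beta$ unless $\beta=m$, and $z<g_\alpha$ unless $\alpha=0$. Also
$$2\beta-3\alpha\le2\ \text{ in the coarse grid},\qquad 2\beta-2\alpha-h\le2\ \text{ in the $h$-fine grid}.\tag{2}$$

**Algorithm 2.5.** *Keep a ranking $\sigma_1,\dots,\sigma_k$ of the arms and a bracket $(\alpha_r,\beta_r)$ for each $r\ge2$, initialized arbitrarily. For $r\ge3$ the bracket is coarse. For $r=2$ it is $h$-fine, where $h=\max_{r\ge3}\alpha_r$, and $h=0$ if $k=2$.*

*In an idle step, play $\sigma_1$. For each $r\ge2$, toss a coin with heads probability $p_r=\min(1,P^2/g_{\beta_r}^2)$. If some coin shows heads, take the largest such $r$ and perform the following inspection of order $r$ before the next idle step.*

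1. *Erase the bracket $(\alpha_2,\beta_2)$.*
2. *For $i=1,\dots,r-1$ and $j=i+1,\dots,r$, run the comparator on $(\sigma_i,\sigma_j)$, and swap these two arms if $\hat D<0$.*
3. *For $j=r,r-1,\dots,2$, run the comparator on $(\sigma_1,\sigma_j)$, and set $(\alpha_j,\beta_j)$ to the bracket of $\hat D$.*

**Claim 2.6.** *Algorithm 2.5 has $O(m)$ states, and $2m+O(1)$ states if $k=2$.*

*Proof.* For $k=2$ there are $2m$ idle states. No bracket is stored during an inspection, so inspections add $O(1)$ states.

Let $k\ge3$. The $i$-th coarse bracket, counting from $0$, has $1+\alpha\ge(3/2)^i$. The $h$-fine grid has at most $3m/(1+h)$ brackets. Grouping the idle states by their largest coarse bracket, we find at most
$$k!\sum_{i\ge0}(i+1)^{k-2}\cdot3m\,(2/3)^i=O(m)$$
of them. An inspection stores only coarse brackets, so inspections add $O(\log^{k-2}(2m))=O(m)$ states. □

Fix a *block* of $n^4$ consecutive steps, and call it *good* if the following hold.

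- (G1) $|X_i(t)-X_i(t')|\le L\sqrt{|t-t'|}$ for all arms $i$ and all $t,t'$ in the block.
- (G2) Every comparator run that starts in the block lasts at most $P$ steps and satisfies (1). A run that is under way when the block starts ends within $P$ steps.
- (G3) For each $r$, any stretch of the block without an inspection of order at least $r$ has at most $L^2/p_r+1$ idle steps.

Note that $p_r$ is constant during such a stretch. By Claim 2.3(a), Lemma 2.2 and the tail of the geometric distribution, the block is good w.o.p. In a good block every inspection takes $O(P)$ steps. Since $p_k\ge P^2/n^2$, an entire inspection of order $k$ occurs in the first $n^2$ steps.

**Claim 2.7.** *In a good block, at every idle step $t$ after the first $n^2$ steps:*

*(a) arm $\sigma_1$ is within $O(P)$ of the highest position;*

*(b) for each $r\ge2$, the positions of $\sigma_1,\dots,\sigma_r$ lie in an interval of length $O(Pg_{\alpha_r})$.*

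*Proof.* Fix $r$, and let $t'\le t$ be the first idle step after the latest inspection of order at least $r$. The set $\{\sigma_1,\dots,\sigma_{r-1}\}$, the arm $\sigma_r$ and the bracket $(\alpha,\beta)=(\alpha_r,\beta_r)$ have not changed since $t'$.

By (1), the arm preferred in a comparison is at most $P$ below the other. Positions move by $O(P)$ during an inspection. Hence at time $t'$ the first $r$ arms are sorted up to an error of $O(P)$. Let $a$ be the arm ranked first at that time. Then
$$\tfrac12g_\beta-O(P)\le X_a(t')-X_{\sigma_r}(t')\le\tfrac32g_\alpha+O(P).$$
This follows from (1), except in two cases. If $\beta=m$, the left inequality follows from the sorting, as $g_m=1$. If $\alpha=0$, the right inequality is trivial.

By (G3), $t-t'=O(PL^2/p_r)$. By (G1), each position has moved since $t'$ by at most
$$O(L^2/\sqrt P)\cdot\max(P,g_\beta)\le\tfrac14(P+g_\beta).$$
This proves (b), since $1\le g_\beta\le g_\alpha$. It also gives $X_{\sigma_r}(t)\le X_a(t)+O(P)$. As $a$ is still ranked above $\sigma_r$, part (a) follows by induction on $r$. □

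**Proof of Theorem 2.1:** It suffices to bound the expected average regret of each block. Bad blocks, and the first $n^2$ steps of a block, contribute $O(n^{-2})$.

By Claim 2.7, the remaining loss in a good block is covered by the following charges to idle steps:

- a charge of $O(P)$ if some two arms are within $O(P)$ of each other;
- for each $r$, a charge of $O(P^2g_{\alpha_r})$ if coin $r$ shows heads and the conclusion of Claim 2.7(b) holds.

We bound the expected charges at a fixed time, without conditioning on the block being good. The positions are then independent and uniform, and the coins are fresh. The first charge has expectation $O(P^2/n)$.

Consider the second charge for $r\ge3$ and a given bracket $(\alpha,\beta)$. It requires three arms within $O(Pg_\alpha)$ of each other, which has probability $O(P^2\lambda^{-2\alpha})$. Its expectation is therefore at most
$$O(P^2\lambda^{-2\alpha})\cdot\frac{P^2\lambda^{2\beta}}{n^2}\cdot P^2n\lambda^{-\alpha}=O(P^6/n)\,\lambda^{2\beta-3\alpha}.$$
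Now take $r=2$, with given $(\alpha,\beta)$ and $h$. The charge requires two arms within $O(Pg_\alpha)$ of each other and, if $h>0$, a third arm within $O(Pg_h)$ of them. This has probability $O(P^2\lambda^{-\alpha-h})$, so the expectation is $O(P^6/n)\,\lambda^{2\beta-2\alpha-h}$.

By (2), both exponents are at most $2$. There are $O(m^2)$ cases, so the expected loss per step is $O(m^2P^6\lambda^2/n)$. Dividing by $n$ completes the proof. □

## 3 Deterministic Case: the Comparator

In this section we prove Lemma 2.2. Two parties without memory can compare numbers digit by digit if each message carries the index of the current digit; see [1]. We cannot afford to store this index. Instead we read an index from the low-order digits of each walk, and wait until the two indices agree. To verify that they agree, we use a short stretch in which both walks climb and so act as synchronized counters.

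Let $Q=2^q$ be the least power of two with $Q\ge\log_2n+2$. Put $\ell=Q^{10}$ and $P=Q^{27}$. The comparator works in *rounds* of two steps, observing first $X$ and then $Y$. Each observed position changes by at most $2$ from one round to the next.

**Definition 3.1.** For a position $x$, let
$$\mathrm{cell}(x)=\lfloor x/\ell\rfloor,\qquad \mathrm{index}(x)=\lfloor x/(2q)\rfloor\bmod Q,\qquad \mathrm{slot}(x)=\lfloor x/2\rfloor\bmod q.$$
The *signal* of $x$ is binary digit number $\mathrm{slot}(x)$ of $\mathrm{index}(x)$. A *handshake* is a sequence of $q$ consecutive rounds in which both slots take the values $0,1,\dots,q-1$ in order, and the two signals agree in every round.

During a handshake $\lfloor x/2\rfloor$ increases by one in each round, so each index stays constant. All $q$ digits are compared, so the two indices are equal. We call their common value the index of the handshake.

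Handshakes can be recognized with $O(1)$ states. For each arm, remember $\lfloor x/2\rfloor\bmod3$ from the previous round, which reveals whether the slot has advanced. Keep one more bit saying whether a handshake is in progress. The signal, and whether the slot is $0$ or $q-1$, are read from the current observation.

**Algorithm 3.2 (comparator).** *Perform consecutive trials. The anchors $u,v$ of a trial are the cells of $X,Y$ in its first round. The trial ends with the first round in which some cell differs from its anchor by $2$. Define*
$$j=\lfloor v/5\rfloor\bmod Q,\qquad\delta_i=\lfloor u/2^i\rfloor-\lfloor v/2^i\rfloor\quad(0\le i<Q),$$
*and let $e_i\in[-16,15]$ be congruent to $\delta_i$ modulo $32$.*

*Whenever a handshake of index $i\ge j$ is completed, raise a flag if $|e_i|>10$, and store $e_i$ if $i=j$.*

*At the end of the trial, halt with $\hat D=\ell\,2^je_j$ if the flag is down, $e_j$ has been stored, and either $j=0$ or $|e_j|\ge2$. Otherwise clear the flag and the stored value, and start a new trial.*

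**Claim 3.3.** *Algorithm 3.2 needs $O(1)$ states, and $\hat D$ is a function of its last state and last observation.*

*Proof.* We store only $u\bmod5$ and $v\bmod5$. Throughout a trial, each cell is within $2$ of its anchor. So the whole of $u$ can be recovered whenever $X$ is observed, and the whole of $v$ whenever $Y$ is observed. (This is the modulo trick familiar from coding with side information [14].)

On observing $X=x$, record $\lfloor u/2^{\mathrm{index}(x)}\rfloor\bmod32$, whether the cell differs from $u$ by $2$, and the $O(1)$ bits needed for handshakes. On observing $Y=y$, the transition has access to $v$ and $j$. If a handshake has just been completed, then $i=\mathrm{index}(y)=\mathrm{index}(x)$, so the transition can compute $e_i$. If the trial ends, it can compute $\hat D$. □

Call a trial *complete* if it contains a handshake of every index. Call the pair $(u,v)$ *acceptable* if $|\delta_j|\le10$ and either $j=0$ or $|\delta_j|\ge2$.

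**Claim 3.4.** *A complete trial halts if and only if its anchors are acceptable. In that case $|\ell(u-v)-\hat D|\le|\hat D|/2$.*

*Proof.* We have $\delta_{Q-1}=0$ and $|\delta_i-2\delta_{i+1}|\le1$. So if $|\delta_j|\le10$, then $|\delta_i|\le10$ for all $i\ge j$, and the flag stays down.

Conversely, suppose the flag stays down. We show that $\delta_i=e_i$ for all $i\ge j$ by downward induction. If $|\delta_{i+1}|\le10$, then $|\delta_i|\le21$. Hence $|\delta_i-e_i|\le31$, which forces $\delta_i=e_i$. This proves the first statement.

Finally, $|u-v-2^j\delta_j|\le2^j-1$. This is at most $2^j|\delta_j|/2$ if $j=0$ or $|\delta_j|\ge2$. □

The next two claims concern only the walks. We imagine that the rounds continue after the comparator halts. Each proof divides time into *attempts* and bounds the success probability of an attempt conditionally on the past.

**Claim 3.5.** *From any positions, w.o.p. the next $\ell/2$ rounds contain a handshake of every index. Also, w.o.p. the current trial ends within $O(Q^{22})$ steps.*

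*Proof.* Fix an index $i$, let $w=4qQ$, and use attempts of $2w^2$ steps. Within distance $w$ of any position there is a pair $\{2z,2z+1\}\subseteq[0,n-2q]$ with $z\equiv qi\pmod{qQ}$. By Claim 2.3(b), with probability $\Omega(w^{-2})$ both walks are observed in such pairs in the round that begins $w^2$ steps later.

With probability at least $16^{-q}=Q^{-4}$, each walk then makes $2q-2$ consecutive upward moves. This produces a handshake of index $i$. There is room for $\Omega(\ell/w^2)$ attempts, and they all fail with probability
$$\exp\!\big(-\Omega(\ell\,w^{-4}Q^{-4})\big)=\exp\!\big(-\Omega(Q^2/q^4)\big)=n^{-\omega(1)}.$$

For the second statement, apply Claim 2.3(b) with $w=6\ell$. With probability $\Omega(1)$, two observations of $X$ that are $w^2$ steps apart have cells differing by $5$. Two such observations cannot belong to one trial. So $Q^2$ attempts suffice. □

Call a pair of cells *lucky* if every pair within $2$ of it in each coordinate is acceptable. Any trial in which a lucky pair is observed has acceptable anchors.

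**Claim 3.6.** *From any positions, w.o.p. a lucky pair is observed in some round within $O(Q^{26})$ steps.*

*Proof.* Call a cell *full* if all its $\ell$ positions lie in $\{0,\dots,n\}$. Only the top cell can fail to be full. Let $u_0,v_0$ be the current cells. We find a nearby lucky pair $(u^*,v^*)$ of full cells.

Suppose $|u_0-v_0|<100Q$. Take $u^*=v^*\equiv2\pmod{5Q}$ within $5Q$ of $v_0$. Every pair within $2$ of $(u^*,v^*)$ has $j=0$ and $|\delta_0|\le4$.

Otherwise, choose $i$ with $4\le|u_0-v_0|/2^i<8$. Then $i<Q$ and $2^i>12Q$. Take $u^*$ within $1$ of $u_0$, and $v^*\equiv5i+2\pmod{5Q}$ within $5Q$ of $v_0$. Every pair $(u,v)$ within $2$ of $(u^*,v^*)$ has $j=i$ and
$$|(u-v)-(u_0-v_0)|\le5Q+5<2^i.$$
Hence $3<|u-v|/2^i<9$, and so $2<|\delta_i|<10$.

In both cases the target cells lie within distance $w=110Q\ell$ of the current positions. By Claim 2.3(b), an attempt of $w^2+2=O(Q^{22})$ steps hits them with probability $\Omega(Q^{-2})$. So $Q^4$ attempts suffice. □

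**Proof of Lemma 2.2:** A trial lasts more than $\ell/2$ rounds, because some position must move by more than $\ell$. Start from any moment of a run. By Claim 3.5, w.o.p. the current trial ends within $O(Q^{22})$ steps, and every trial that starts in the next $P$ steps is complete and lasts $O(Q^{22})$ steps.

By Claim 3.6, w.o.p. one of these later trials sees a lucky pair within $O(Q^{26})$ steps. By Claim 3.4, the run halts at the end of that trial, if not earlier. This proves (a).

If we start from the beginning of the run, then w.o.p. all its trials are complete and it lasts $O(Q^{26})$ steps. So at every time of the run, $X(t)-Y(t)$ is within $\ell+O(Q^{26})\le P$ of $\ell(u-v)$, where $u,v$ are the final anchors. Now (b) follows from Claim 3.4. □

## 4 Deterministic Case: the Lower Bound

The lower bound must allow the automaton to use the positions as memory, as the comparator does. We therefore count time scales separately for each position of the arm being played.

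**Theorem 4.1.** *For every $N$ we have $R_k(N,n)\ge\Omega\big(N^{-1}n^{-2+2k/(N+k)}\big)$.*

*Proof.* Consider the stationary run of an $N$-state automaton $\mathcal A$. Some arm, say arm 1, labels $S\le N/k$ states. Let $\tau$ be the first time $t\ge0$ with $I_t\ne1$.

Given the configuration at time $0$, the time $\tau$ is determined by the path of $X_1$ and the automaton's coins. So its conditional law depends only on $(X_1(0),s_0)$, and $(\tau,X_1)$ is conditionally independent of the other walks. Let $\mathrm{med}(x,s)$ be the least $t$ with $\Pr[\tau\le t]\ge\frac12$ when starting from $X_1(0)=x$ and $s_0=s$, or $\infty$ if there is none. It is $0$ unless $s$ is labeled 1.

Let $A=\lceil6\sqrt k\rceil$. By the central limit theorem there is an integer constant $d_0$ with the following property. For every integer $d\ge d_0$, a simple random walk of $d^2$ steps ends in $[(A+4)d,(A+5)d]$ with probability $\Omega(1)$. Put
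$$\kappa=\left\lfloor\Big(\frac{n}{4(A+5)d_0}\Big)^{1/(S+1)}\right\rfloor,\qquad d_j=d_0\kappa^j.$$
Then $\kappa=\Omega(n^{1/(S+1)})$ and $(A+5)d_{S+1}\le n/4$.

The $S+1$ windows $(d_{j-1}^2,d_j^2]$, $1\le j\le S+1$, are disjoint. So for each $x$, some window contains none of the values $\mathrm{med}(x,s)$. Hence there is a set $U\subseteq[n/2,3n/4]$ of $\Omega(n/N)$ positions that share such a window. Write it as $(b,d^2]$, so that $d^2/b=\kappa^2$.

Let $G$ be the event that
$$X_1(0)\in U,\qquad Ad\le X_1(0)-X_2(0)\le(A+1)d,\qquad X_i(0)\le n/4\ \text{ for all } i\ge3.$$
Then $\Pr[G]=\Omega(d/(nN))$. On $G$, arm 1 leads every other arm by at least $Ad$. Condition on any configuration in $G$, including the state $s_0$. There are two cases.

*The automaton leaves too early: $\mathrm{med}(X_1(0),s_0)\le b$.* By Claim 2.3(a), the probability that some walk moves by more than $Ad/3$ by time $d^2$ is at most $9k/A^2\le\frac14$. So with probability at least $\frac14$, we have $\tau\le b$ and the loss at time $\tau$ is at least $Ad/3\ge d$.

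*The automaton leaves too late: $\mathrm{med}(X_1(0),s_0)>d^2$.* By Claim 2.3(a), with probability at least $\frac14$ we have both $\tau>d^2$ and $X_1(d^2)\le X_1(0)+2d$. Independently, with probability $\Omega(1)$,
$$X_2(d^2)-X_2(0)\in[(A+4)d,(A+5)d].$$
Here the target lies inside $[0,n]$, so the boundary can only increase its probability (see Appendix A). When all these events occur, the loss at time $d^2$ is at least $d$.

In either case, the steps $0,1,\dots,b$ and $d^2$ have total conditional expected loss $\Omega(d)$. By stationarity,
$$(b+2)\,nR_{\mathcal A}\ge\Omega(d)\Pr[G].$$
So $R_{\mathcal A}=\Omega(\kappa^2/(Nn^2))$. The theorem follows because $2/(S+1)\ge2k/(N+k)$. □

## 5 Frozen Arms and 0-1 Rewards

In this section $k=2$. A *frozen* bandit is a deterministic bandit whose positions keep their random initial values. Without a memory limit, its average regret over $T$ steps is $O(1/T)$.

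**Theorem 5.1.** *Let $B=(11N\ln(100NT))^{N^2}$ and suppose $n\ge2B$. On the frozen bandit, every $N$-state automaton has $E[\overline R_{\mathcal A}(T)]=\Omega(B^{-2})$.*

For constant $N$ and $T=n^4$, this is inverse poly-logarithmic in $n$. Over the same horizon, Theorem 2.1 gives regret $O(n^{-1.99})$ with a constant number of states.

**Theorem 5.2.** *Consider the dynamic bandit with 0-1 rewards, and let $N\le\sqrt n$. Every $N$-state automaton has $R_{\mathcal A}=\Omega(N^{-2})$, and some $N$-state automaton has $R_{\mathcal A}=\tilde O(N^{-2})$.*

Both lower bounds follow from one perturbation lemma. Given $T$, let $\theta=1-e^{-5/T}$ and give time $t\ge0$ the *weight* $\theta(1-\theta)^t$. Each weight is at most $5/T$, and the times $t\ge T$ have total weight below $0.01$. The *occupancy* of a set of states is the expected total weight of the times spent in it.

**Lemma 5.3.** *Let $M,M_0,M_1,\dots$ be stochastic $N\times N$ matrices. Suppose every entry of every $M_t$ is within a factor $e^{1/(10N)}$ of the corresponding entry of $M$. From a common initial state, the occupancy of any set under $(M_t)$ is at least $0.8$ times its occupancy under $M$.*

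The proof combines the spanning-tree method of Leighton and Rivest [6] with the view of a perturbation as a controller, as in [2].

*Proof.* Let a controller choose any permitted row at each step, aiming to minimize the occupancy. This is a discounted Markov decision problem whose action sets are polytopes, and by linearity their vertices suffice. A discounted problem with finitely many states and actions has an optimal stationary policy [10, Chapter 6]. So we may assume that all $M_t$ equal one matrix $M'$.

The occupancies now form the unique stationary law of the chain that restarts from the initial state with probability $\theta$ in each step. We use the Markov chain tree theorem [6]. It says that the stationary probability of $s$ is proportional to a sum over the spanning trees directed towards $s$, where each tree contributes the product of its $N-1$ transition probabilities. Passing from $M$ to $M'$ changes each product by a factor of at most $e^{0.1}$. So each stationary probability is multiplied by at least $e^{-0.2}>0.8$. □

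We prove the two theorems in Appendix B.

## A Proofs from Section 2 (random walks)

**Proof of Claim 2.3:** Let $\phi:\mathbb Z\to\{0,\dots,n\}$ have period $2n+2$, with $\phi(z)=\phi(2n+1-z)=z$ for $0\le z\le n$. We can write $X(t)=\phi(W(t))$, where $W$ is a simple random walk on $\mathbb Z$ started at $X(0)$.

The map $\phi$ is 1-Lipschitz, so (a) follows from the inequalities of Hoeffding and Kolmogorov. It is also the identity on $\{0,\dots,n\}$, so $\Pr[X(t)\in J]\ge\Pr[W(t)\in J]$ for every $J$ in that range. In (b), at least a third of the points of $J$ have the parity of $W(t)$. By Stirling's formula each of them has probability $\Omega(1/w)$. □

## B Proofs from Section 5 (frozen arms and 0-1 rewards)

**Proof of Theorem 5.1:** Modify the automaton so that in each step, with probability $1/(100T)$, it jumps to a uniformly random state. This affects the first $T$ steps with probability at most $0.01$. All its transition probabilities $K(s,x;s')$, where $x$ is the observed position, now lie in $[1/(100NT),1]$.

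Define the *type* of $x$ to be the array of integers $\lfloor-10N\ln K(s,x;s')\rfloor$, indexed by $s$ and $s'$. There are at most $B$ types.

Suppose $x\ne y$ have the same type. Then Lemma 5.3 applies to the transition matrices of the instances $(x,y)$ and $(y,x)$. The better arm in one instance is the worse arm in the other, so the two occupancies of the worse arm add up to at least $0.8$. Dropping the times $t\ge T$ and undoing the modification leaves at least $0.76$. Hence the original automaton makes $\Omega(T)$ wrong plays in expectation over the two instances, each with regret $|x-y|/n$.

For a type containing $z$ positions, the sum of $|x-y|$ over its ordered pairs is at least $(z^3-z)/3$. By convexity,
$$E[\overline R_{\mathcal A}(T)]\ge\Omega(n^{-3})\Big(\frac{(n+1)^3}{B^2}-(n+1)\Big)=\Omega(B^{-2}).\qquad\square$$

**Proof of Theorem 5.2, lower bound:** Consider the stationary run. Let $d=\lfloor n/(240N)\rfloor$, which tends to infinity, and let $T=d^2$. With probability $\Omega(d/n)$, the position $x=X_1(0)$ lies in $[n/3,2n/3]$ and $|X_2(0)-x|\le d$. Condition on such a configuration, including $s_0$.

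Let $M$ be the transition matrix that the automaton would have if both means were $x/n$. Under $M$, the states labeled by some arm $i$ have occupancy at least $\frac12$. Let $F$ be the event that:

- the displacement of arm $i$ stays in $[-d/2,d/2]$ during $[0,T]$;
- the displacement of the other arm stays in $[-d,3d]$ during $[0,T]$, and is at least $5d/2$ during $[T/100,T]$.

By Donsker's theorem, $\Pr[F]=\Omega(1)$. On $F$, arm $i$ trails by at least $d$ during $[T/100,T]$.

Condition further on paths in $F$. The state of the automaton is then a Markov chain with time-dependent matrices $M_t$. Each row of $M_t$ mixes two fixed distributions with coefficients $\mu$ and $1-\mu$, where $\mu$ is the current mean of the arm played. Up to time $T$ we have $|\mu-x/n|\le4d/n$. So the entries of $M_t$ are within a factor $e^{24d/n}\le e^{1/(10N)}$ of those of $M$.

Replace $M_t$ by $M$ for $t\ge T$. By Lemma 5.3, arm $i$ has occupancy at least $0.4$. The times outside $[T/100,T)$ have total weight below $0.1$, so the expected weighted loss is at least $0.3d$. Without any conditioning, the expected weighted loss is $nR_{\mathcal A}$. Hence $nR_{\mathcal A}=\Omega(d^2/n)$, that is, $R_{\mathcal A}=\Omega(N^{-2})$. □

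**Proof of Theorem 5.2, upper bound:** We use tests of successively halved precision, as in [7]. Let $\epsilon_j=2^{-j}$, and let $J\ge0$ be the largest integer with $2^J\le N/(CL^4)$, for a large constant $C$. If there is none, then $N=O(L^4)$ and the bound is trivial. Note that $\epsilon_J^2\ge L^8/n$.

*Test $j$* plays the two arms in rounds and keeps the sum $Z$ of the reward differences. It also keeps a counter, which advances with probability $\epsilon_j^2$ in each round. The test names a winner if $|Z|$ reaches $L^2/\epsilon_j$. Otherwise it times out when the counter reaches $L^2$.

A *cycle* runs tests $0,1,\dots$ until some test $j$ names a winner, or until test $j=J$ times out. The automaton then *sleeps at level $j$*, playing the winner, or arm 1 if there is none. In each step of the sleep it wakes with probability $p_j=L^6/(\epsilon_jn)^2$ and starts a new cycle. This uses $O(L^42^J)$ states, which is at most $N$ if $C$ is large enough.

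In a block of $n^4$ steps, w.o.p. (G1) holds, and the incomplete cycles at the two ends take $O(n^2)$ steps. By the Chernoff-Hoeffding bounds, w.o.p. all other cycles also satisfy the following for each $j$:

- the counter of test $j$ would expire after between $L^2/(2\epsilon_j^2)$ and $2L^2/\epsilon_j^2$ rounds;
- throughout test $j$, the sum $Z$ is within $L^2/(2\epsilon_j)$ of the sum of the differences of the means;
- a sleep at level $j$ lasts $O(L^2/p_j)$ steps.

Assume these events, and let $\Delta=(X_1-X_2)/n$. By (G1), each mean changes by $o(\epsilon_j)$ during test $j$ and during a sleep at level $j$. A winner of test $j$ led by at least $\epsilon_j/4$ on average, so it remains the better arm throughout the sleep. A timeout of test $j$ implies $|\Delta|\le(3+o(1))\epsilon_j$. It follows that $|\Delta|\le7\epsilon_j$ during test $j$ and during a sleep at level $j$.

A sleep therefore incurs regret only after test $J$ times out. Its regret per step is at most $7\epsilon_J\cdot\mathbf 1\{|\Delta|\le7\epsilon_J\}$, which has expectation $O(\epsilon_J^2)$.

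The tests of a cycle that sleeps at level $j$ have total regret $\sum_{i\le j}O(L^2/\epsilon_i)=O(L^2/\epsilon_j)$. Charge this amount to the step in which that sleep ends, where $|\Delta|\le7\epsilon_j$. As in the proof of Theorem 2.1, the expected charge to a fixed step is at most
$$\sum_{j\le J}O(\epsilon_j)\cdot p_j\cdot O(L^2/\epsilon_j)=O\big(L^8/(\epsilon_Jn)^2\big)=O(1/n).$$
Altogether, $R_{\mathcal A}=O(\epsilon_J^2+1/n)=O(L^8/N^2)$. □
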